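\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\mmm}{\hat{\mu}_n}
\newcommand{\emp}[1]{\hat{\nu}_{#1}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\sR}{{\mathbb R}}
\newcommand{\sN}{{\mathbb N}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\JJ}{{\mathbb J}}
\newcommand{\KK}{{\mathbb K}}
\newcommand{\xx}{{\mathbf x}}
\newcommand{\yy}{{\mathbf y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\keywords{large deviations, measurable interaction, relaxed energy, log-gas}
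\subjclass[2020]{Primary: 60F10. Secondary: 60K35, 60B20}

\title[Large deviations under measurable interactions]
{Large deviations of empirical measures under measurable symmetric interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Two families of $n$ real points are given a joint density proportional to
$\prod_{i,j}g(x_i,y_j)$. We show that their joint empirical measure satisfies
the large deviation principle in the scale $n^2$ for every bounded Borel
$g\geq0$ that is not almost everywhere zero and has a finite partition function
for some $n$. The rate function is a relaxed energy, and for continuous $g$ it
is the bilinear expression found by Bryc. If the first family also carries a
Vandermonde factor with exponent $\beta>0$, then the principle holds for all
Borel kernels that obey a polynomial decay bound if and only if $\beta\leq2$.
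\end{abstract}
\maketitle

\section{Introduction}
\subsection{}
Bryc \cite{Bryc} considered points $x_1,\dots,x_n,y_1,\dots,y_n$ on the line with
joint density proportional to $\prod_{i,j}g(x_i,y_j)$. The model imitates the
eigenvalue densities of Ben Arous \& Guionnet \cite{BAG}, except that the
interaction acts across two families rather than inside one. He proved a large
deviation principle in the scale $n^2$ for the joint empirical measure. Up to a
constant, its rate function is the integral of $k=-\log g$ on product measures,
and it is infinite elsewhere. In addition to the boundedness of $g$, he assumed
that $g$ is continuous, that $g^\alpha$ is integrable for all $0<\alpha\leq1$,
that $k$ has compact level sets, and that $k$ has no singularity other than a
logarithmic one on the diagonal.

General large deviation theorems for Gibbs measures in scales larger than $n$
were later obtained by Chafa\"{\i}, Gozlan \& Zitt \cite{CGZ}, Dupuis, Laschos \&
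Ramanan \cite{DLR}, Berman \cite{Berman1}, and Garc\'{\i}a-Zelada \cite{GZ}.
The framework of \cite{GZ} accommodates Bryc's model if each pair $(x_i,y_i)$ is
treated as one particle. These theorems assume lower semicontinuity in some form,
and either compactness or confinement. They also assume that measures of finite
energy can be approximated in energy by absolutely continuous ones. For Coulomb
gases the last hypothesis is analyzed in \cite{Berman2}. Interactions that are
only measurable are treated by Liu \& Wu \cite{LW}, see also \cite{HHMT}, but in
the scale $n$, where relative entropy excludes singular measures.

The closest work on measurable kernels in the scale $n^2$ that we know of concerns
random graphs. Dole\v{z}al, Hladk\'y \& M\'ath\'e \cite[Theorem 2.4]{DHM} show
that the essential supremum of a kernel determines the asymptotic size of the
largest balanced complete bipartite subgraph in a graph sampled from it. This
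corresponds to the growth of the partition function in Bryc's model, with no
constraint on the empirical measure.

\subsection{}
We show that Bryc's model needs no regularity or confinement hypothesis.
Theorem \ref{T1} gives the full large deviation principle for every bounded Borel
kernel for which the model is defined. The rate function need not be bilinear
(Proposition \ref{P1}). The theorem covers kernels that give infinite energy to
\emph{every} absolutely continuous product measure (Proposition \ref{P2}), so
that the approximation hypothesis mentioned above fails. Boundedness cannot be
omitted (Proposition \ref{P3}).

We then move the model back towards random matrices by restoring the factor
$\prod_{i<j}|x_i-x_j|^\beta$ in one family. Theorem \ref{T2} says that, under a
polynomial decay bound, measurability still suffices for $\beta\leq2$, and that
it does not suffice for any $\beta>2$.

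The lower bound in both theorems comes from repeatedly doubling a finite
configuration. We take the doubling device, conditionally independent coupling,
from the entropy approach to Sidorenko's inequality, see Szegedy \cite{Szegedy}.
The additional observation is that the entropy saved at each doubling controls
the logarithmic energy which that doubling creates.

\subsection{}
Throughout, $\beta\geq0$, and $g:\sR^2\to[0,\infty)$ is a Borel function that is
not almost everywhere zero. For $\xx,\yy\in\sR^n$ put
\begin{equation}\label{f}
f(\xx,\yy)=\prod_{i<j}|x_i-x_j|^\beta\prod_{i,j=1}^n g(x_i,y_j),
\qquad Z_n=\int f\,d\xx\,d\yy .
\end{equation}
Bryc's model is the case $\beta=0$. For that case we use two assumptions.

\begin{Assumption}\label{A1} The function $g$ is bounded.
\end{Assumption}
\begin{Assumption}\label{A2} There is an integer $p\geq1$ with $Z_p<\infty$.
\end{Assumption}

For $\beta>0$ we replace them by a decay bound.

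\begin{Assumption}\label{A3} There are $C,\gamma>0$ such that for all $x,y$
$$g(x,y)\leq C(1+x^2)^{-\beta/2}(1+x^2+y^2)^{-\gamma}.$$
\end{Assumption}

When $0<Z_n<\infty$, let $\Pr=\Pr_n$ be the probability measure with density
$f/Z_n$. Write $\emp{\xx}=\frac1m\sum_i\delta_{x_i}$ for $\xx\in\sR^m$. The object
of study is
$$\mmm=\frac1{n^2}\sum_{i,j=1}^n\delta_{(x_i,y_j)}=\emp{\xx}\otimes\emp{\yy},$$
a random element of the space $\calP(\sR^2)$ of probability measures with the weak
topology. The large deviation principle always means the upper bound for all closed
sets together with the lower bound for all open sets. Rate functions are lower
semicontinuous, and those with compact level sets are called good.

To describe the rate function, set
\begin{gather*}
k(x,y)=-\log g(x,y)-\tfrac\beta2\log(1+x^2),\qquad k_M=\min(k,M),\\
L(x,x')=\log\frac{\sqrt{1+x^2}\sqrt{1+x'^2}}{|x-x'|}\geq0,\qquad
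\calE(\nu)=\iint L\,d\nu\,d\nu .
\end{gather*}
Under either set of assumptions $k$ is bounded below. It may take the value
$+\infty$. The energy of a product measure and its truncations are
\begin{align*}
\KK(\nu\otimes\lambda)&=\iint k\,d\nu\,d\lambda+\tfrac\beta2\calE(\nu),\\
\KK_M(\nu\otimes\lambda)&=\iint k_M\,d\nu\,d\lambda+\tfrac\beta2\calE(\nu),
\end{align*}
where the last terms are absent if $\beta=0$.

\begin{Definition}
Let $\calA\subset\calP(\sR^2)$ be the set of absolutely continuous product
measures. The \emph{relaxed energy} of $\mu\in\calP(\sR^2)$ is
\begin{equation}\label{J}
\JJ(\mu)=\sup_{M\in\sN}\ \sup_{U\ni\mu}\ \inf_{\mu'\in U\cap\calA}\KK_M(\mu'),
\end{equation}
where $U$ runs over the open neighborhoods of $\mu$ and $\inf\emptyset=\infty$.
\end{Definition}

The function $\JJ$ is lower semicontinuous. It is infinite outside the set of
product measures, because that set is closed.

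\begin{Theorem}\label{T1}
Let $\beta=0$, and let $g$ satisfy Assumptions \ref{A1} and \ref{A2}. Then
$0<Z_n<\infty$ for all large $n$, and $\{\mmm\}$ satisfies the large deviation
principle in the scale $n^2$ with the rate function
$$\II=\JJ-\essinf k .$$
This rate function is good if and only if $\esssup_{|z|>r}g(z)\to0$ as
$r\to\infty$.
\end{Theorem}

\begin{Theorem}\label{T2}
\begin{itemize}
\item[(i)] Let $0<\beta\leq2$, and let $g$ satisfy Assumption \ref{A3}. Then
$0<Z_n<\infty$ for all large $n$, and $\{\mmm\}$ satisfies the large deviation
principle in the scale $n^2$ with the good rate function $\II=\JJ-\inf\JJ$.
\item[(ii)] For every $\beta>2$ there is a $g$ satisfying Assumption \ref{A3} for
which $\{\mmm\}$ satisfies no large deviation principle in the scale $n^2$.
\end{itemize}
\end{Theorem}

For continuous kernels we recover the formula of \cite[Theorem 1]{Bryc}.

\begin{Corollary}\label{C1}
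If $g$ in Theorem \ref{T1} is continuous, then $\II(\mu)=\int k\,d\mu-\inf k$ for
product measures $\mu$, and $\II(\mu)=\infty$ for all other $\mu$.
\end{Corollary}

\begin{proof}
Here $k$ is lower semicontinuous and each $k_M$ is continuous. Parts (i) and (ii)
of Lemma \ref{L-J} below give $\JJ=\KK$ on product measures. Continuity also gives
$\essinf k=\inf k$.
\end{proof}

\begin{Remark}
Corollary \ref{C1} applies to the kernels
$$e^{-|x-y|^{-s}-x^2-y^2},\qquad (1+x^2+y^2)^{-s},\qquad e^{-(1+x^2)^2y^2}$$
for all $s>0$. (Take $p>1/s$ for the second and $p=1$ for the others.) They
violate, in this order, the hypotheses of \cite{Bryc} on singularities,
integrability, and level sets.
\end{Remark}

\begin{Remark}
Only the upper bound uses $\beta\leq2$, see Lemmas \ref{L-up} and \ref{L-low}. We
do not treat the model in which both families carry a Vandermonde factor.
\end{Remark}

\section{Applications}
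In the first two examples $\beta=0$ and $g\leq e^{-x^2-y^2}$, so Theorem \ref{T1}
applies. We write $m_2(\nu)=\int x^2\,\nu(dx)$.

\subsection{}
Jumps of $g$ along the axes are enough to destroy bilinearity.

\begin{Proposition}\label{P1}
If $k(x,y)=x^2+y^2+1_{\{xy>0\}}$, then
$$\II(\nu_1\otimes\nu_2)=m_2(\nu_1)+m_2(\nu_2)+\min\{p_1p_2+(1-p_1)(1-p_2)\},$$
where the minimum is over $\nu_i((0,\infty))\leq p_i\leq\nu_i([0,\infty))$,
$i=1,2$. In particular, for $0\leq t\leq1$,
$$\II\big(\delta_0\otimes(t\delta_1+(1-t)\delta_{-1})\big)=1+\min(t,1-t).$$
\end{Proposition}

\begin{proof}
We have $\essinf k=0$. If $\nu_1'\otimes\nu_2'\in\calA$ and
$p_i=\nu_i'((0,\infty))$, then the set $\{xy>0\}$ has measure
$p_1p_2+(1-p_1)(1-p_2)$. As $\nu_i'\to\nu_i$, all limit points of $p_i$ lie in the
stated interval. Since $k_{M+1}\geq\min(x^2+y^2,M)+1_{\{xy>0\}}$, this proves the
inequality ``$\geq$''.

For the converse, convolve $\nu_i$ with the mixture of the uniform laws on $[0,h]$
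and $[-h,0]$, with weights $t_i$ and $1-t_i$. As $h\to0$, the second moments
converge to $m_2(\nu_i)$, and $p_i\to\nu_i((0,\infty))+t_i\nu_i(\{0\})$. It
remains to optimize over $t_1,t_2\in[0,1]$.
\end{proof}

\subsection{}
The next example shows that the truncation in \eqref{J} is needed. It uses a
planar set that meets every non-null product set in positive measure; sets of
this kind were studied by Erd\H{o}s \& Oxtoby \cite{EO}.

\begin{Proposition}\label{P2}
There is a Borel set $O\subset\sR$ such that, for
$g(x,y)=e^{-x^2-y^2}1_{\{x-y\notin O\}}$, we have $\KK=\infty$ on $\calA$, while
$$\II(\nu_1\otimes\nu_2)=m_2(\nu_1)+m_2(\nu_2)\quad\text{for all }\nu_1,\nu_2 .$$
\end{Proposition}

\begin{proof}
List the rationals as $r_1,r_2,\dots$. In the $m$-th open interval with rational
endpoints, choose a compact set $O_m$ of irrationals whose Lebesgue measure
satisfies
$$0<|O_m|\leq2^{-m}\operatorname{dist}(O_m,\{r_1,\dots,r_m\})^2 .$$
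The set $O=\bigcup_mO_m$ has positive measure in every interval. Under a measure
from $\calA$, the density of $x-y$ is a convolution of two nonnegative integrable
functions. It is therefore lower semicontinuous, and so it is positive on some
interval. Hence $\KK=\infty$ on $\calA$.

For small $h$ the interval $[r_i-h,r_i+h]$ misses $O_1,\dots,O_{i-1}$. It can meet
$O_m$ with $m\geq i$ only if $|O_m|\leq2^{-m}h^2$. Thus $O$ has density zero at each
rational, and points with rational coordinates are Lebesgue points in the sense of
Section \ref{S-J}. By Lemma \ref{L-J}(ii),
$\JJ(\nu_1\otimes\nu_2)\leq m_2(\nu_1)+m_2(\nu_2)$ when $\nu_1,\nu_2$ are carried
by finitely many rationals. Lower semicontinuity of $\JJ$ extends this to all
$\nu_1,\nu_2$. Lemma \ref{L-J}(i) gives the reverse inequality. Finally,
$\essinf k=0$.
\end{proof}

\subsection{}
We now show that the principle can fail without the restrictions in our theorems.

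\begin{Proposition}\label{P3}
In each of the following cases one can choose $g$ so that $0<Z_n<\infty$ for all
$n$, but $\{\mmm\}$ satisfies no large deviation principle in the scale $n^2$:
\begin{itemize}
\item[(i)] $\beta=0$, and $g$ is unbounded and has bounded support;
\item[(ii)] $\beta>2$ is given, and $g$ is the indicator of a bounded set.
\end{itemize}
\end{Proposition}

\begin{proof}
For $m\geq1$ let $B_m$ be the interval $(2^{-m},2^{1-m}]$ if $m$ is even, and its
translate by $2$ if $m$ is odd. We shall find $g$ and $n_m\to\infty$ such that, for
large $m$ and $n=n_m$,
\begin{equation}\label{osc}
\Pr(y_j\notin B_m\text{ for some }j)\leq e^{-n^2/3}.
\end{equation}
This is enough. Along even $m$, the closed set $\{\mu:\mu(\sR\times[0,1])=1\}$ has
probability tending to $1$, so a rate function would have infimum $0$ on it. Along
odd $m$, the larger open set $\{\mu:\mu(\sR\times(-1,2))>0\}$ has probability at
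most $e^{-n^2/3}$, which contradicts the lower bound.

(i) Take intervals $B_l'\subset B_l$ of length $\exp(-4^l)$, and put
$g=\sum_le^l1_{B_l'\times B_l'}$. Then all $2n$ points lie in a single $B_l'$, and
$Z_n=\sum_le^{a_l}$ with $a_l=n^2l-2n4^l$. For $n=3\cdot4^m$ we have
$a_{l+1}-a_l=n^2(1-2\cdot4^{l-m})$. Hence $a_l\leq a_m-|l-m|n^2/2$, and \eqref{osc}
follows.

(ii) Choose an integer $b\geq2$ with $\kappa:=\frac\beta2(1-1/b)>1$. Then choose
$a>1$ such that
$$\min(2a-2,\kappa a)\geq a+2\beta+2 .$$
Put $q_l=b^l$ and
$$A_l=\bigcup_{i=0}^{q_l-1}\Big[\frac i{q_l},\frac i{q_l}+e^{-aq_l}\Big]\subset[0,1],
\qquad g=\sum_{l\geq1}1_{A_l\times B_l}.$$
Fix $n=q_m$, and let $z_l=\int_{A_l^n}\prod_{i<j}|x_i-x_j|^\beta d\xx$.

If $x_i$ lies in the $i$-th interval of $A_m$ for each $i$, then
$|x_i-x_j|\geq|i-j|/(2n)$. Since $n!/(2n)^n\geq e^{-2n}$, we get
$z_m\geq e^{-(a+2\beta)n^2}$. For $l>m$ we have
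$z_l\leq|A_l|^n\leq e^{-(2a-2)n^2}$. For $l<m$, at least $\frac12(n^2/q_l-n)$
pairs of points share an interval of $A_l$, so
$$z_l\leq\exp\big(-\tfrac{a\beta}2(n^2-nq_l)\big)\leq e^{-\kappa an^2}.$$
Thus $z_l\leq e^{-2n^2}z_m$ for all $l\neq m$.

The intervals $B_l$ have total length $1$, so
$\Pr(y_j\in B_l)\leq2^{-l}z_l/Z_n$. Also $Z_n\geq2^{-mn}z_m\geq e^{-n^2}z_m$. The
probability in \eqref{osc} is therefore at most $ne^{-n^2}$.
\end{proof}

\section{Auxiliary results and proofs of Theorems \ref{T1} and \ref{T2}}
We estimate the unnormalized measure
$$Z_n(\calF)=\int_{\{\mmm\in\calF\}}f\,d\xx\,d\yy$$
directly, from above on closed sets and from below on open sets. Multiplying $g$ by
a positive constant leaves $\Pr$ unchanged and shifts $k$ and $\JJ$ by the same
amount. So we assume in this section that $k\geq0$, and that $C=1$ whenever
Assumption \ref{A3} is used. With
$$F(\xx)=\sum_{i\neq j}L(x_i,x_j),\qquad
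W(\xx,\yy)=\sum_{i,j}k(x_i,y_j)+\tfrac\beta2F(\xx)\geq0,$$
formula \eqref{f} becomes
\begin{equation}\label{fW}
f=e^{-W}\prod_i(1+x_i^2)^{-\beta/2}.
\end{equation}
Relative entropy is denoted by $H(Q|R)$, and a random vector may stand in place of
its law. We use repeatedly the entropy inequality
\begin{equation}\label{Gibbs}
\int\phi\,dQ\leq H(Q|R)+\log\int e^\phi\,dR .
\end{equation}

\subsection{Relaxed energy}\label{S-J}
Let $\lambda^h$ be the convolution of $\lambda$ with the uniform law on $[-h,h]$.
Call $z\in\sR^2$ a \emph{Lebesgue point} if, for every $M\in\sN$, the average of
$k_M$ over $z+[-h,h]^2$ tends to $k_M(z)$ as $h\to0$. Call $y\in\sR$
\emph{regular} if, for almost every $x$ and every $M\in\sN$,
\begin{equation}\label{reg}
\lim_{h\to0}\frac1{2h}\int_{-h}^h|k_M(x,y+t)-k_M(x,y)|\,dt=0 .
\end{equation}
By the differentiation theorem and Fubini's theorem, almost every $z$ is a Lebesgue
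point and almost every $y$ is regular. Lebesgue points serve a similar purpose in
\cite[Proposition 3.8]{DHM}.

\begin{Lemma}\label{L-J}
\begin{itemize}
\item[(i)] If $\psi\geq0$ is lower semicontinuous and $\psi\leq k$ almost
everywhere, then $\JJ(\mu)\geq\int\psi\,d\mu$ for all $\mu$. If also
$\psi(z)\to\infty$ as $|z|\to\infty$, then $\JJ$ has compact level sets.
\item[(ii)] If $\beta=0$ and the product measure $\mu$ is carried by Lebesgue
points, then $\JJ(\mu)\leq\KK(\mu)$.
\item[(iii)] If $\nu$ is absolutely continuous and $\lambda$ is carried by finitely
many regular points, then $\KK_M(\nu\otimes\lambda^h)\to\KK_M(\nu\otimes\lambda)$
as $h\to0$ for each $M\in\sN$, and $\JJ(\nu\otimes\lambda)\leq\KK(\nu\otimes\lambda)$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) On $\calA$, the functional $\KK_M$ dominates the lower semicontinuous
functional $\mu\mapsto\int\min(\psi,M)\,d\mu$. Letting $M\to\infty$ gives the
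inequality. If $\psi\to\infty$, the level sets of $\JJ$ are therefore tight, and
they are closed.

(ii) Write $\mu=\nu\otimes\lambda$. The measures $\nu^h\otimes\lambda^h\in\calA$
tend to $\mu$. By bounded convergence,
$\KK_M(\nu^h\otimes\lambda^h)\to\KK_M(\mu)\leq\KK(\mu)$.

(iii) The limit follows from \eqref{reg} and bounded convergence. It implies the
inequality, because $\nu\otimes\lambda^h\in\calA$ tends to $\nu\otimes\lambda$.
\end{proof}

The near-minimizers in \eqref{J} depend on $M$. The next lemma replaces them by a
single measure.

\begin{Lemma}\label{L-app}
Let $\calG$ be open, $\mu\in\calG$, and $\JJ(\mu)<c<\infty$. There are $M\in\sN$, a
compactly supported probability measure $\nu$ with bounded density, and a
probability measure $\lambda$ carried by finitely many regular points, such that
$$\nu\otimes\lambda\in\calG,\qquad(\nu\otimes\lambda)(k>M)=0,\qquad
\KK(\nu\otimes\lambda)<c .$$
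\end{Lemma}

\begin{proof}
Write $\mu=\nu_\infty\otimes\lambda_\infty$ and take $\JJ(\mu)<c_1<c_2<c$. By
\eqref{J} there are $\mu_M=\nu_M\otimes\lambda_M\in\calA$ with $\mu_M\to\mu$ and
$\KK_M(\mu_M)\leq c_1$. In particular, $\mu_M(k>M)\leq c_1/M$.

Sample $\lceil\sqrt M\,\rceil$ independent points $y_j$ from $\lambda_M$. Almost
surely they are regular. Let $\lambda_M'$ be their empirical measure, and put
$$A_M=\{x:k(x,y_j)\leq M\text{ for all }j\}.$$
Then $E\nu_M(A_M^c)\leq\lceil\sqrt M\,\rceil c_1/M\to0$. Chebyshev's inequality,
applied to bounded continuous test functions, shows that
$\lambda_M'\to\lambda_\infty$ in probability. Since
$E\KK_M(\nu_M\otimes\lambda_M')\leq c_1$, we have
$\KK_M(\nu_M\otimes\lambda_M')\leq c_2$ with probability at least $1-c_1/c_2$. So
for all large $M$ we can fix samples of regular points for which this last
inequality holds, in such a way that $\nu_M(A_M)\to1$ and
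$\lambda_M'\to\lambda_\infty$.

Choose bounded sets $A_M'\subset A_M$ on which the density of $\nu_M$ is bounded,
with $\nu_M(A_M')\to1$. Let $\nu_M'=\nu_M(\,\cdot\,|A_M')$. Then
$\nu_M'\otimes\lambda_M'\to\mu$, and $k\leq M$ almost surely for this measure.
Since $k$ and $L$ are nonnegative,
$\KK(\nu_M'\otimes\lambda_M')\leq c_2/\nu_M(A_M')^2$. Any sufficiently large $M$
will do.
\end{proof}

\subsection{Logarithmic energy and entropy}
Let $\sigma(dx)=dx/(\pi(1+x^2))$. The next proof decomposes $L$ into indicators of
arcs. Hainzl \& Seiringer \cite{HS} used such a decomposition on the line to prove
inequalities of Lieb--Oxford type, and Lemma \ref{L-LO} is an inequality of that
type.

\begin{Lemma}\label{L-merge}
There is a function $T\geq0$, defined on real vectors of every length, with the
following two properties. If $\xx$ is the concatenation of $\xx^1,\dots,\xx^s$,
then
\begin{equation}\label{merge}
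F(\xx)\leq s\sum_{l=1}^sF(\xx^l)+sT(\xx).
\end{equation}
For $0<\theta<1$ and $m\geq1$,
\begin{equation}\label{expT}
\int_{\sR^m}e^{\theta T}d\sigma^m\leq\Big(\frac{em}{1-\theta}\Big)^m .
\end{equation}
\end{Lemma}

\begin{proof}
Substitute $x=\tan\pi u$ with $u\in\sR/\mathbb Z$. Then $\sigma$ becomes the uniform
measure, and $L(x,x')=-\log\sin\pi d(u,u')$, where $d\leq1/2$ is the distance on
the circle. Put $w(r)=\pi^2/\sin^2\pi r$. Taylor's formula at $d=1/2$ gives
$$-\log\sin\pi d=\int_0^{1/2}(r-d)_+\,w(r)\,dr .$$
Give the arcs $I=[a,a+r]$, with $a\in\sR/\mathbb Z$ and $0<r\leq1/2$, the measure
$\tau(dI)=w(r)\,da\,dr$. The last formula says that $L(x,x')=\tau\{I:u,u'\in I\}$.
If $N_I$ is the number of indices $i$ with $u_i\in I$, it follows that
$F(\xx)=\int N_I(N_I-1)\,d\tau$. We define
$$T(\xx)=\int(N_I-1)_+\,d\tau .$$

For nonnegative integers $N_1,\dots,N_s$ with sum $N$,
$$N(N-1)\leq s\sum_lN_l(N_l-1)+s(N-1)_+ .$$
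Indeed, if $N\leq s$, the last term alone is large enough. If $N>s$, the right side
is at least $N^2-s$ by the Cauchy--Schwarz inequality. Integration against $\tau$
proves \eqref{merge}.

Next, $T=\sum_{i\geq2}T_i$, where $T_i$ is the $\tau$-measure of the arcs that
contain $u_i$ and some $u_j$ with $j<i$. Let $d_i=\min_{j<i}d(u_i,u_j)$. On
$(0,1/2]$ we have $w(r)-r^{-2}=\sum_{j\neq0}(r+j)^{-2}\leq\pi^2-4<6$, so
$$T_i\leq\int_{d_i}^{1/2}rw(r)\,dr\leq1+\log\frac1{2d_i}.$$
Hence $e^{\theta T_i}\leq e\sum_{j<i}(2d(u_i,u_j))^{-\theta}$. The integral of this
over $u_i$ is at most $em/(1-\theta)$. Integrating over $u_m,u_{m-1},\dots,u_1$ in
turn gives \eqref{expT}.
\end{proof}

\begin{Lemma}\label{L-LO}
For each $0<\theta<1$ there is a constant $C_\theta$ such that, for every $n\geq2$
and every random vector $X$ in $\sR^n$, the measure $\nu=E\emp{X}$ satisfies
$$n^2\calE(\nu)\leq EF(X)+\theta^{-1}H(X|\sigma^n)+C_\theta\,n\log n .$$
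\end{Lemma}

\begin{proof}
We may assume that the right side is finite. Choose $\theta'\in(\theta,1)$ and an
integer $s\geq2$ with $(s-1)\theta'\geq s\theta$. Let $X^*$ be the concatenation of
$s$ independent copies of $X$. Then
$$EF(X^*)=sEF(X)+s(s-1)n^2\calE(\nu).$$
On the other hand, \eqref{merge}, \eqref{Gibbs} and \eqref{expT} give
$$EF(X^*)\leq s^2EF(X)+\frac{s^2}{\theta'}
\Big(H(X|\sigma^n)+n\log\frac{esn}{1-\theta'}\Big).$$
Subtract $sEF(X)$ and divide by $s(s-1)$.
\end{proof}

\subsection{Upper bound}
We need Finner's extension of H\"older's inequality \cite{Finner}. Suppose that each
of finitely many measurable functions $h_a\geq0$ depends on a specified set of
coordinates, and that every coordinate belongs to exactly $r$ of these sets. Then
$\int\prod_ah_a^{1/r}\leq\prod_a(\int h_a)^{1/r}$, where on the right each $h_a$ is
integrated over its own coordinates.

\begin{Lemma}\label{L-up}
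Under the hypotheses of Theorem \ref{T1} or of Theorem \ref{T2}(i), $Z_n<\infty$
for all large $n$, and every closed $\calF\subset\calP(\sR^2)$ satisfies
$$\limsup_{n\to\infty}\frac1{n^2}\log Z_n(\calF)\leq-\inf_\calF\JJ .$$
\end{Lemma}

\begin{proof}
\emph{The case $\beta=0$.} Let $n\geq p$. For $a,b\in\mathbb Z/n\mathbb Z$ put
$h_{a,b}=\prod_{i,j=1}^pg(x_{a+i},y_{b+j})$, with indices read modulo $n$. Each
coordinate occurs in $pn$ of these $n^2$ functions, and
$\prod_{a,b}h_{a,b}=f^{p^2}$. Finner's inequality gives
$$\int f^{p/n}\,d\xx\,d\yy\leq Z_p^{n/p}.$$
Since $f\leq1$, this implies $Z_n<\infty$. For almost every $(\xx,\yy)$, all the
points $(x_i,y_j)$ are Lebesgue points, and then Lemma \ref{L-J}(ii) gives
$f=e^{-n^2\KK(\mmm)}\leq e^{-n^2\JJ(\mmm)}$. Consequently, for $n>p$,
$$Z_n(\calF)\leq\exp\Big(-(n^2-np)\inf_\calF\JJ\Big)Z_p^{n/p}.$$

\emph{The case $0<\beta\leq2$.} Now $k\geq\gamma\log(1+x^2+y^2)$. Thus $\JJ$ has
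compact level sets by Lemma \ref{L-J}(i), and
$$W\geq\frac{\gamma n}2\Big(\sum_i\log(1+x_i^2)+\sum_j\log(1+y_j^2)\Big).$$
Fix $0<\theta<1$ and $\eta>0$. If $(1-\theta)\gamma n\geq4$, then by \eqref{fW}
\begin{equation}\label{spare}
f\,d\xx\,d\yy\leq\pi^{2n}e^{-\theta W}\prod_i(1+x_i^2)^{-1}\,
\sigma^n(d\xx)\,\sigma^n(d\yy).
\end{equation}
In particular $Z_n<\infty$.

Partition $\sR^n$ by the grid of cubes of side $\eta$. Fix a vector $\yy$ of regular
points, and a cube $B$ that contains some $\xx$ with
$\emp{\xx}\otimes\emp{\yy}\in\calF$. We estimate
$$\Lambda=\int_Be^{-\theta W(\cdot,\yy)}\,d\sigma^n,$$
which we may assume to be positive. Let $X$ have the law
$\Lambda^{-1}1_Be^{-\theta W(\cdot,\yy)}\sigma^n$, and let $\nu=E\emp{X}$. This
measure is absolutely continuous. Since $|X_i-x_i|\leq\eta$ for all $i$, the measure
$\nu\otimes\emp{\yy}$ lies in the closed $\eta$-neighborhood $\calF^\eta$ of $\calF$
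in the Prokhorov metric. Using $\beta/2\leq1$, then Lemma \ref{L-LO}, and then
Lemma \ref{L-J}(iii), we obtain
\begin{align*}
-\log\Lambda&=\theta EW(X,\yy)+H(X|\sigma^n)\\
&\geq\theta n^2\iint k\,d\nu\,d\emp{\yy}
+\frac{\theta\beta}2\Big(EF(X)+\theta^{-1}H(X|\sigma^n)\Big)\\
&\geq\theta n^2\KK(\nu\otimes\emp{\yy})-C_\theta\,n\log n\\
&\geq\theta n^2\inf_{\calF^\eta}\JJ-C_\theta\,n\log n .
\end{align*}
The sum of $\sup_B\prod_i(1+x_i^2)^{-1}$ over all cubes $B$ equals $c_\eta^n$ for a
finite constant $c_\eta$. Summing \eqref{spare} over the cubes and integrating over
$\yy$, we get
$$Z_n(\calF)\leq(\pi^2c_\eta)^n
\exp\Big(-\theta n^2\inf_{\calF^\eta}\JJ+C_\theta\,n\log n\Big).$$
Let $n\to\infty$, then $\theta\to1$, and then $\eta\to0$. Because $\JJ$ has compact
level sets, $\inf_{\calF^\eta}\JJ\to\inf_\calF\JJ$, see \cite[Lemma 4.1.6]{DZ}.
\end{proof}

\subsection{Lower bound}
By Proposition \ref{P2}, independent points drawn from densities may always have
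infinite expected energy. We therefore construct dependent configurations.

\begin{Lemma}\label{L-low}
For every $\beta\geq0$, every Borel $k\geq0$, and every open
$\calG\subset\calP(\sR^2)$,
$$\liminf_{n\to\infty}\frac1{n^2}\log Z_n(\calG)\geq-\inf_\calG\JJ .$$
\end{Lemma}

\begin{proof}
Let $\inf_\calG\JJ<c<\infty$, and take $M,\nu,\lambda$ from Lemma \ref{L-app}. Then
$\calE(\nu)<\infty$, and $\nu\leq C_0\sigma$ for some $C_0\geq1$. Forming the product
of two measures is a continuous operation. So there are $\delta>0$ and continuous
functions $\phi_1,\dots,\phi_r$, bounded by $1$, such that the seminorm
$\|\rho\|=\max_a|\int\phi_a\,d\rho|$ satisfies
\begin{equation}\label{nbhd}
\|\nu'-\nu\|<2\delta,\quad\|\lambda'-\lambda\|<2\delta
\quad\Longrightarrow\quad\nu'\otimes\lambda'\in\calG .
\end{equation}

We begin with a configuration of fixed size $\ell$. For $h>0$ let
$R_m=\nu^m\otimes(\lambda^h)^m$. Let $\Gamma$ be the set of
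$(\xx,\yy)\in\sR^{2\ell}$ such that
$$\|\emp{\xx}-\nu\|<\delta,\qquad\|\emp{\yy}-\lambda\|<\delta,\qquad
k(x_i,y_j)\leq M+1\ \text{ for all }i,j .$$
For small $h$ we have $\|\lambda^h-\lambda\|<\delta/2$, and then Chebyshev's
inequality gives
$$R_\ell(\Gamma^c)\leq\frac{8r}{\delta^2\ell}+\ell^2(\nu\otimes\lambda^h)(k>M+1).$$
For fixed $\ell$ the last term tends to $0$ with $h$. This follows from \eqref{reg}
for $k_{M+1}$, because $k\leq M$ almost surely under $\nu\otimes\lambda$. Put
$$m_t=2^t\ell,\qquad
\eps_\ell=\frac4{\ell^2}+4\sum_{t\geq1}\frac{\log(6C_0m_t)}{m_t}.$$
The number $\eps_\ell$ does not depend on $h$ and tends to $0$ as $\ell\to\infty$.
Given $0<\eps<1/2$, we can therefore fix first $\ell$ and then, using also
Lemma \ref{L-J}(iii), $h$, so that
$$\eps_\ell<\eps,\qquad R_\ell(\Gamma)\geq1-\eps,\qquad
\KK_{M+1}(\nu\otimes\lambda^h)<c .$$
Let $(X^0,Y^0)$ have the law $R_\ell(\,\cdot\,|\Gamma)$. Its entropy relative to
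$R_\ell$ is less than $1$, and for all $i,j$
\begin{equation}\label{seed}
Ek(X^0_i,Y^0_j)\leq\frac1{1-\eps}\iint k_{M+1}\,d\nu\,d\lambda^h,\qquad
\frac{EF(X^0)}{\ell^2}\leq\frac{\calE(\nu)}{1-\eps}.
\end{equation}

The following claim enlarges this configuration. We prove it after finishing the
lemma.

\begin{Claim}\label{double}
For every $t\geq0$ there is a random element $(X^t,Y^t)$ of
$\sR^{m_t}\times\sR^{m_t}$ with these properties.
\begin{itemize}
\item[(a)] If $X^t$ and $Y^t$ are cut into consecutive blocks of length $\ell$, then
each pair consisting of a block of $X^t$ and a block of $Y^t$ has the law of
$(X^0,Y^0)$.
\item[(b)] $H(X^t,Y^t|R_{m_t})\leq4^t$.
\item[(c)] $m_t^{-2}EF(X^t)\leq\ell^{-2}EF(X^0)+\eps_\ell$.
\end{itemize}
\end{Claim}

For $n\geq\ell$ choose $t$ with $n\leq m_t<2n$. Draw $n$ coordinates of $X^t$ and
$n$ coordinates of $Y^t$ uniformly without replacement, independently of
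$(X^t,Y^t)$. Let $Q_n$ be the law of the resulting element of $\sR^{2n}$. Relative
entropy is convex and does not increase on passing to marginals, so (b) gives
$$H(Q_n|R_n)\leq4^t\leq4n^2/\ell^2\leq\eps n^2 .$$
The sampling multiplies the mean of $F$ by
$n(n-1)/(m_t(m_t-1))\leq n^2/m_t^2$. Hence (a), (c) and \eqref{seed} give
$$\int W\,dQ_n\leq n^2\Big(\frac c{1-\eps}+\frac{\beta\eps}2\Big).$$
By (a) and the triangle inequality, $\|\emp{X^t}-\nu\|<\delta$ and
$\|\emp{Y^t}-\lambda\|<\delta$ almost surely. Given $(X^t,Y^t)$, the sample averages
of each $\phi_a$ are unbiased and have variance at most $1/n$. So by \eqref{nbhd}
the event $S_n=\{\mmm\in\calG\}$ satisfies $q_n:=Q_n(S_n)\to1$.

Let $Q_n'=Q_n(\,\cdot\,|S_n)$. Splitting the entropy of $Q_n$ over $S_n$ and its
complement shows that $q_nH(Q_n'|R_n)\leq H(Q_n|R_n)+\log2$. Since $W\geq0$, we also
have $q_n\int W\,dQ_n'\leq\int W\,dQ_n$. Apply \eqref{Gibbs} to $Q_n'$, with
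$\phi=-W$ on $S_n$ and $\phi=-\infty$ elsewhere. This yields
$$\log\int_{S_n}e^{-W}dR_n\geq
-\frac{n^2}{q_n}\Big(\frac c{1-\eps}+\frac{\beta\eps}2+\eps\Big)-\frac{\log2}{q_n}.$$
The measures $\nu$ and $\lambda^h$ have bounded densities and compact supports. By
\eqref{fW}, the integral on the left is therefore at most $C_1^nZ_n(\calG)$, with
$C_1$ independent of $n$. Let $n\to\infty$, then $\eps\to0$, and then
$c\downarrow\inf_\calG\JJ$.
\end{proof}

\begin{proof}[Proof of Claim \ref{double}]
For any collection of $x$- and $y$-coordinates, let $D(\cdot)\geq0$ denote its
entropy relative to the corresponding product of copies of $\nu$ and $\lambda^h$.
Suppose that $D(U,V)<\infty$, and that $U'$ is a conditionally independent copy of
$U$ given $V$. Then $(U',V)$ has the law of $(U,V)$, and the chain rule gives
\begin{equation}\label{chain}
D(U,U',V)=2D(U,V)-D(V).
\end{equation}

Suppose $(X^{t-1},Y^{t-1})$ has been constructed. Form $X^t$ by appending to
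$X^{t-1}$ a conditionally independent copy of it given $Y^{t-1}$. Then form $Y^t$ by
appending to $Y^{t-1}$ a conditionally independent copy of it given $X^t$. Both
steps preserve (a).

Put $D_t=D(X^t,Y^t)$. Two applications of \eqref{chain} give
$$D_t=2D(X^t,Y^{t-1})-D(X^t)\leq4D_{t-1}-D(X^t).$$
Since $D_0\leq1$, this proves (b). Dividing by $4^t$ and summing, we also get
\begin{equation}\label{saved}
\sum_{t\geq1}4^{-t}D(X^t)\leq1 .
\end{equation}

As $\nu\leq C_0\sigma$, inequality \eqref{expT} with $\theta=1/2$ implies
$\int e^{T/2}d\nu^m\leq(6C_0m)^m$. By \eqref{Gibbs},
$$ET(X^t)\leq2D(X^t)+2m_t\log(6C_0m_t).$$
Each half of $X^t$ has the law of $X^{t-1}$, so \eqref{merge} with $s=2$ gives
$EF(X^t)\leq4EF(X^{t-1})+2ET(X^t)$. Therefore
$$\frac{EF(X^t)}{m_t^2}\leq\frac{EF(X^{t-1})}{m_{t-1}^2}
+\frac4{\ell^2}\,4^{-t}D(X^t)+\frac{4\log(6C_0m_t)}{m_t}.$$
Summing over $t$ and using \eqref{saved} proves (c).
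\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
Theorem \ref{T2}(ii) follows from Proposition \ref{P3}(ii). So assume the hypotheses
of Theorem \ref{T1} or of Theorem \ref{T2}(i).

Since $g$ is not almost everywhere zero, there are a regular point $y$ and a bounded
set of positive measure on which $k(\cdot,y)$ is bounded. If $\nu$ is uniform on that
set, then $\JJ(\nu\otimes\delta_y)<\infty$ by Lemma \ref{L-J}(iii). Thus
$0\leq\inf\JJ<\infty$. Lemmas \ref{L-up} and \ref{L-low}, applied to the whole space,
show that $0<Z_n<\infty$ for large $n$ and that
$$\frac1{n^2}\log Z_n\to-\inf\JJ .$$
After division by $Z_n$, the same two lemmas give the large deviation principle with
the rate function $\JJ-\inf\JJ$. Under Assumption \ref{A3} it is good, as noted in the
proof of Lemma \ref{L-up}. This proves Theorem \ref{T2}(i).

Now let $\beta=0$. Lemma \ref{L-J}(i) with constant $\psi$ gives
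$\inf\JJ\geq\essinf k$. Lemma \ref{L-J}(ii) gives $\JJ(\delta_z)\leq k(z)$ for almost
every $z$. Hence $\inf\JJ=\essinf k$.

If $\esssup_{|z|>r}g\to0$, choose $r_m\uparrow\infty$ such that $k\geq m$ almost
everywhere on $\{|z|>r_m\}$. Lemma \ref{L-J}(i) with
$\psi=\sum_{m\geq1}1_{\{|z|>r_m\}}$ shows that $\II$ is good. Otherwise there are
Lebesgue points $z_m$ with $|z_m|\to\infty$ and $\sup_mk(z_m)<\infty$. The measures
$\delta_{z_m}$ then lie in one level set of $\II$, and that set is not compact.
\end{proof}

\end{document}
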